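# When Shallow Networks Can Learn an Adaptive Grid: High-Frequency Pinning Below Smoothness 11/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when training the biases of a two-layer ReLU network produces an adaptive grid. For random convex targets in one dimension with $2+\alpha$ derivatives, the answer changes sharply at $2+\alpha=11/4$. Above this threshold, every critical point that uses all its neurons is asymptotically optimal, and Gauss–Newton flow attains the optimal error asymptotically from every initial grid. Below it, the high frequencies of the target pin the biases. Every continuous positive density is then the limiting bias density of some sequence of local minimizers, and Gauss–Newton flow keeps its initial density for all time. For targets with an endpoint singularity, pinning costs a power of the width. The obstruction persists with exact arithmetic, exact preconditioning and unlimited training time.

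**Keywords:** shallow neural networks; adaptive approximation; loss landscape; Gauss–Newton flow; collective pinning.

## 1. Introduction

A shallow ReLU network is a piecewise linear function whose grid can be trained. Approximation theory describes what a well-placed grid gains, but not whether training finds it. Zhang, Zhao, Zhong and Zhou [1] argued that training often fails to do so, leaving the network no better than a linear method. They traced this failure to the ill-conditioning of the Gram matrix. Their analysis raises three questions:

- If the ill-conditioning is removed, does training find the adaptive grid?
- Which property of the target decides the outcome?
- How much accuracy is lost when it does not?

We answer them for random convex targets in one dimension. We train by Gauss–Newton flow, which inverts the Gram matrix exactly, and find a second way in which high frequencies obstruct learning.

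A rough calculation predicts the threshold. With $n$ neurons, the curvature of the target fluctuates by $n^{-\alpha}$ at the scale of the grid. A group of $m$ consecutive biases feels a net random force $n^{-\alpha}\sqrt m$, while displacing the group by one cell meets a restoring force $1/m$. These balance at $m=n^{2\alpha/3}$. Each such group can sustain a relative deviation $1/m$ from the optimal spacing, so the $n/m$ groups together can sustain $n^{1-4\alpha/3}$. This tends to zero for $\alpha>3/4$ and to infinity for $\alpha<3/4$.

### 1.1. Literature review

The conditioning of the ReLU basis is analyzed in [1, 2]. The dynamical results of [1] give lower bounds on training time and leave the eventual outcome open. Gentile and Welper [3] prove error bounds for trained networks in a regime where the biases barely move.

The optimal knot density and error constant are classical [4]. Barrow, Chui, Smith and Ward [5] proved that a sufficiently smooth target with $f''>0$ has a unique best linear spline once the number of knots is large. Welper [6] showed that sufficiently resolved critical points satisfy adaptive error bounds on convex and concave subdomains. These are the closest results to our positive theorem. Spurious local minima have been constructed from affine pieces of the activation [7] and, in three dimensions, for a specially designed polynomial target [8]. Ours use every neuron and occur for almost every target in the model. We know of no earlier smoothness threshold for this problem.

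Gauss–Newton methods for shallow networks are developed in [9]. Their local form in one dimension is familiar from moving finite elements [10], and the local equations for critical points appear in [5]. The balance of forces above is the collective pinning heuristic of Larkin–Ovchinnikov [11] and Fukuyama–Lee [12]. Our comparison principle is a version of Middleton's no-passing rule [13]. We construct equilibria by altering a variational problem at places that its minimizers avoid, an idea due to Mather [14].

### 1.2. Contributions

- Above smoothness $11/4$, we prove that all critical points using every neuron are asymptotically optimal, including the constant.
- Below $11/4$, we construct local minimizers with any prescribed density and prove that Gauss–Newton flow never changes its initial density.
- For singular targets, we show that the same threshold decides whether the flow attains the optimal order of approximation.

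Section 2 states the results. Section 3 treats the dynamics, and Section 4 gives the required estimates on the target. Sections 5 and 6 prove the two sides of the threshold, and Section 7 discusses what remains open. The probabilistic proofs are in Appendix A.

## 2. Least square approximation with free biases

### 2.1. Setup and main results

Let $\sigma(x)=\max(x,0)$ and
$$h_\theta(x)=c_0+c_1x+\sum_{i=1}^n a_i\sigma(x-b_i),\qquad L(\theta)=\frac12\int_0^1|h_\theta-f|^2 .$$
A *mesh* is a sequence $0=b_0<b_1<\dots<b_{n+1}=1$. Its *knots* are $b_1,\dots,b_n$, and its *cells* are $I_i=[b_{i-1},b_i]$, of length $\ell_i$. We call $\theta$ *regular* if its biases are the knots of a mesh and all $a_i\ne0$.

A sequence of meshes has *density* $\rho$ if $n^{-1}\#\{i:b_i\le x\}\to\int_0^x\rho$ for all $x$. The *quantile mesh* of $\rho$ is defined by $\int_0^{b_i}\rho=i/(n+1)$.

The Gauss–Newton flow trains all parameters by
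$$G(\theta)\dot\theta=-\nabla L(\theta),\qquad G_{kl}=\langle\partial_kh_\theta,\partial_lh_\theta\rangle_{L^2}. \tag{2.1}$$
We always start it at a regular point with all $a_i>0$. Lemma 3.2 shows that it exists for all time. Write $L_\infty$ for the limit of its loss.

The target satisfies $f''=g=e^\gamma$, where
$$\gamma(x)=-\beta\log x+\gamma_0(x)+\xi(x),\qquad \xi(x)=\sum_{k\ge1}\lambda_k(Z_k\cos2\pi kx+Z_k'\sin2\pi kx). \tag{2.2}$$
Here $0\le\beta<2$, $\gamma_0\in C^2[0,1]$, the $Z_k,Z_k'$ are independent standard Gaussians, and $\lambda_k\asymp k^{-\alpha-1/2}$ with $\alpha>0$. Almost surely $f\in C^s_{\rm loc}(0,1]$ for every $s<2+\alpha$. There is no singularity when $\beta=0$, and $\beta=3/2$ gives a square-root singularity. Put
$$Y(x)=\int_0^xg^{2/5},\qquad \rho_*=\frac{g^{2/5}}{Y(1)},\qquad \mathcal I(\rho)=\frac1{1440}\int_0^1\frac{g^2}{\rho^4},\qquad \mathcal I_*=\frac{Y(1)^5}{1440}.$$
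The best networks satisfy $n^4\inf L\to\mathcal I_*$ (Lemma 3.3). By Hölder's inequality, $\mathcal I(\rho)>\mathcal I_*$ for every probability density $\rho\neq\rho_*$.

**Theorem 2.1.** *Let $\alpha>3/4$ and $0\le\beta<2$. Almost surely:*

1. *Every sequence of regular critical points $\theta_n$ of width $n$ has density $\rho_*$ and satisfies $n^4L(\theta_n)\to\mathcal I_*$.*
2. *The flow satisfies $n^4L_\infty\to\mathcal I_*$, uniformly over its initializations.*

**Theorem 2.2.** *Let $\alpha<3/4$ and $\beta=0$. Almost surely, the following hold for every continuous positive probability density $\rho$ on $[0,1]$.*

1. *For all large $n$ there are regular local minimizers $\theta_n$ of $L$ with density $\rho$ and $n^4L(\theta_n)\to\mathcal I(\rho)$.*
2. *If the initial meshes of the flow have density $\rho$, then*
$$\sup_{t\ge0}\max_i|b_i(t)-b_i(0)|\to0,\qquad \liminf_{n\to\infty}n^4L_\infty\ge\mathcal I(\rho).$$
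*For the quantile mesh, $n^4L_\infty\to\mathcal I(\rho)$. Linear least squares on that fixed mesh has the same limit.*

**Theorem 2.3.** *Let $\alpha<3/4$ and $1/2<\beta<2$. Almost surely there is $c>0$ such that, for all large $n$, the flow started from equispaced biases satisfies*
$$L(\theta(t))\ge c\,n^{-4}\left(\frac{n^{1-4\alpha/3}}{\log^2n}\right)^{2\beta-1}\qquad\text{for all }t\ge0 .$$

Theorem 2.2 covers both equispaced and independent uniform initial biases, and the amplitude of $\xi$ may be arbitrarily small. As $\alpha$ decreases from $3/4$ to $0$, the exponent in Theorem 2.3 runs from the optimal value $-4$ to $2\beta-5$, the value for a fixed uniform grid.

Constants may depend on the realization of $f$ unless we say otherwise.

### 2.2. Approximation on one cell

For $I=[x,x']$ of length $\ell$, let $R_I$ be $f$ minus its best affine approximation in $L^2(I)$. Define
$$\mathcal E(I)=\frac12\int_IR_I^2,\qquad r^-(I)=R_I(x),\qquad r^+(I)=R_I(x'),\qquad y(I)=Y(x')-Y(x),$$
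and let $g_I(s)=g(x+\ell s)$ for $0\le s\le1$.

**Lemma 2.4.** *We have*
$$r^-(I)=\ell^2\int_0^1s(1-s)^2g_I\,ds,\qquad r^+(I)=\ell^2\int_0^1s^2(1-s)g_I\,ds. \tag{2.3}$$
*The first is strictly increasing in $x'$, and the second is strictly decreasing in $x$. Also $R_I'(x')>0$, and $R_I'(x)<0$ if $x>0$. Uniformly in $I$,*
$$y(I)\asymp\ell\,(x')^{-2\beta/5},\qquad r^\pm(I)\asymp\ell^2(x')^{-\beta},\qquad \mathcal E(I)\asymp y(I)^5. \tag{2.4}$$

*Proof.* Since $R_I''=g$ and $R_I$ is orthogonal to affine functions, every cubic $P$ satisfies $\int_IgP=[R_I'P-R_IP']_x^{x'}$. If $x=0$, we use only cubics vanishing at $0$. The four Hermite cubics give (2.3) and the signs of $R_I'$.

In the original variable $z$, the kernel of $r^-$ is $(z-x)\big(\frac{x'-z}{x'-x}\big)^2$, which increases with $x'$. The argument for $r^+$ is symmetric.

The bounds $c(x')^{-\beta}\le g_I(s)\le C(sx')^{-\beta}$ give the first two estimates in (2.4). The tangent at $x'$ approximates $f$ within $\ell^2\int s\,g_I$, which bounds $\mathcal E$ from above. Pairing $R_I$ with the second derivative of $s^2(1-s)^2$ bounds it from below. ∎

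Let $B_4,B_5$ be the Bernoulli polynomials, extended periodically. On $[0,1]$ they satisfy $B_4(s)=s^2(1-s)^2-\frac1{30}$, $B_5'=5B_4$ and $B_5(0)=B_5(1)=0$. Integrals against $d\gamma$ are Stieltjes integrals, defined by integration by parts.

**Lemma 2.5.** *Suppose $\omega=\operatorname{osc}_I\gamma\le1$, and let $\vartheta=(Y-Y(x))/y(I)$ on $I$. With absolute constants,*
$$1440\,\mathcal E(I)=y(I)^5\Big(1-12\int_IB_5(\vartheta)\,d\gamma+O(\omega^2)\Big), \tag{2.5}$$
$$\log\frac{r^+(I)}{r^-(I)}-\frac{\gamma(x')-\gamma(x)}5=6\int_IB_4(\vartheta)\,d\gamma+O(\omega^2). \tag{2.6}$$
*Both integrals are $O(\omega)$, and both formulas also hold with the affine coordinate $s$ in place of $\vartheta$.*

*Proof.* Rescale so that $I=[0,1]$ and $\gamma(0)=0$. Then $g=1+\gamma+O(\omega^2)$. The residual depends linearly and boundedly on $g$, and equals $\frac1{24}(s^2(1-s)^2)''$ when $g=1$. Hence
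$$1440\,\mathcal E=1+60\int s^2(1-s)^2\gamma+O(\omega^2),\qquad y^5=1+2\int\gamma+O(\omega^2).$$
The quotient is $1+60\int B_4\gamma+O(\omega^2)$. By (2.3),
$$\log(r^+/r^-)=12\int s(1-s)(2s-1)\gamma+O(\omega^2).$$
Integration by parts gives both formulas with $s$. Since $\|\vartheta-s\|_{C^1}=O(\omega)$, replacing $s$ by $\vartheta$ costs $O(\omega^2)$. ∎

## 3. Learning dynamics

Let $Q_b$ be the orthogonal projection onto the functions that are affine on each cell, with jumps allowed. Write $y_i=y(I_i)$ and
$$E(b)=\sum_i\mathcal E(I_i),\qquad J_i(b)=r^-(I_{i+1})-r^+(I_i).$$
By orthogonality and differentiation in the endpoints,
$$L=E(b)+\tfrac12\|h_\theta-Q_bf\|^2,\qquad \partial_iE=-\tfrac12\big(r^+(I_i)+r^-(I_{i+1})\big)J_i. \tag{3.1}$$
At $b_i$, the function $Q_bf$ jumps by $-J_i$. Its slope jumps by an amount $\bar a_i(b)$, which is positive by Lemma 2.4.

Call a mesh an *equilibrium* if all $J_i=0$. By (2.4) and $\beta<2$, an equilibrium satisfies
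$$b_{i+1}\asymp b_i,\qquad \ell_{i+1}\asymp\ell_i,\qquad y_{i+1}\asymp y_i\qquad(1\le i\le n). \tag{3.2}$$

At a regular point, the $2n+2$ partial derivatives of $h_\theta$ form a basis of the range of $Q_b$. Thus the regular critical points are exactly the networks $Q_bf$ with $b$ an equilibrium. For the same reason, (2.1) says $\partial_th=Q_bf-h$. Comparing jumps in value and slope gives
$$a_i\dot b_i=J_i(b),\qquad \dot a_i=\bar a_i(b)-a_i. \tag{3.3}$$

**Lemma 3.1.** *Let $x$ be a mesh with $n'$ knots, extended by $x_i=0$ for $i\le0$ and $x_i=1$ for $i>n'$. Let $b$ be a mesh with $n$ knots.*

1. *Suppose all $J_i(x)\ge0$, $k\ge0$ and $k>n-n'$. If $b_i\ge x_{i-k}$ for $1\le i\le n$, with equality somewhere, then $J_i(b)>0$ at some index of equality.*
2. *Suppose all $J_i(x)\le0$, $k\ge1$ and $k\ge n'-n$. If $b_i\le x_{i+k}$ for $1\le i\le n$, with equality somewhere, then $J_i(b)<0$ at some index of equality.*

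*In each case the flow preserves the corresponding system of strict inequalities.*

*Proof.* In the first case, take the largest index of equality. Then $b_{i-1}\ge x_{i-1-k}$ and $b_{i+1}>x_{i+1-k}$, including when $i=1$ or $i=n$. Lemma 2.4 gives $J_i(b)>J_{i-k}(x)\ge0$. In the second case, take the smallest index.

Along the flow, $a_i(t)\ge a_i(0)e^{-t}>0$, so $\dot b_i$ has the sign of $J_i$. A first time of equality is therefore impossible. ∎

**Lemma 3.2.** *The flow exists for all time. Along some sequence of times, $b(t)$ converges to an equilibrium $b^*$, and $L_\infty=E(b^*)\le E(b(0))$.*

*Proof.* Here constants may depend on $n$ and on the initial point. The functions $J_i$ and $\bar a_i$ are $C^1$ on the set of meshes, which gives local existence.

For small $\varepsilon$, the mesh with knots $x_i=\varepsilon^{n+2-i}$, $1\le i\le n+1$, has all $J_i>0$ by (2.4) and lies below $b(0)$. Lemma 3.1 keeps $b_1(t)$ away from $0$. Hence $\bar a_i$, $a_i$, $c_0$ and $c_1$ remain bounded. By (3.3) and (2.4), $\dot\ell_i\ge-Ce^t\ell_i^2$, so no cell collapses in finite time. This proves global existence.

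By (3.1) and (3.3), $\dot E\le-c\sum|J_i|^3$. Thus $J\to0$ and $b\to b^*$ along some sequence of times. If a cell of $b^*$ had length zero, (2.4) would force the same for its neighbors, and hence for every cell. So $b^*$ is an equilibrium. Finally,
$$\dot L=-\|h-Q_bf\|^2=-2(L-E),$$
so $L$ and $E$ have the same limit. ∎

The next lemma is essentially classical [4].

**Lemma 3.3.** *We have $n^4\inf L\to\mathcal I_*$. If $\beta=0$ and $\rho$ is continuous and positive, meshes with density $\rho$ satisfy $\liminf n^4E\ge\mathcal I(\rho)$. On the quantile mesh, both $E$ and the least square loss equal $(\mathcal I(\rho)+o(1))n^{-4}$.*

*Proof.* If $E\to0$, all cells shrink. By (2.5), $1440\,\mathcal E(I_i)=y_i^5(1+o(1))$ uniformly away from $0$, and uniformly everywhere if $\beta=0$. Jensen's inequality gives $\liminf n^4\inf L\ge\mathcal I_*$. The mesh with equal $y_i$ has $n^4E\to\mathcal I_*$ by (2.4) and (2.5), so Lemma 3.2 gives the matching upper bound.

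Let $q=g^{2/5}/\rho$. We will repeatedly use
$$W(\eta):=\eta^5-5\eta+4\ge4(\eta-1)^2\qquad(\eta\ge0). \tag{3.4}$$
In particular $y_i^5\ge5T_i^4y_i-4T_i^5$ for $T_i=q(b_i)/n$. Summing gives
$$\liminf1440\,n^4E\ge5\int q^4\,dY-4\int q^5\rho=1440\,\mathcal I(\rho).$$
On the quantile mesh, $y_i/T_i\to1$ uniformly, so equality holds. There the jumps $J_i$ are uniformly $o(n^{-2})$, and removing them costs $o(n^{-4})$. ∎

## 4. Generalized Fourier analysis of the target

A locally optimal mesh is equispaced in the coordinate $Y$. We therefore test $d\gamma$ against Fourier modes in that coordinate.

Assume $\alpha<1$. Put $\kappa=\alpha(1-\alpha)/3$ and fix $0<\delta\le\kappa/5$. For a large integer $\nu$, set
$$m=\nu^{2\alpha/3},\qquad M=\lceil\log^2\nu\rceil .$$
Divide $[0,1]$ into $\lceil\nu/m\rceil$ equal *blocks*. A *level* is a number $\tau=e^{k/m}/\nu$ with $k\in\mathbb Z$.

Write $e(t)=\exp(2\pi\mathrm it)$. For a block $U$ with left endpoint $x_U$ and a level $\tau$, define
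$$\Theta(x)=\frac{Y(x)-Y(x_U)}\tau,\qquad S_j(s)=m\int_{x_U}^{x_U+s|U|}e(j\Theta)\,d\gamma\qquad(j\ge1,\ 0\le s\le1).$$
We use $s$ as a coordinate on $U$. The pair $(U,\tau)$ is *$\Lambda$-admissible* if
$$U\subset[\nu^{\alpha-1-\delta},1],\qquad \nu/\Lambda\le\Theta'\le\Lambda\nu\ \text{ on }U.$$
Almost surely $\xi$ is Hölder continuous of every order below $\alpha$. Hence
$$\operatorname{osc}_I\gamma\le C|I|^{\alpha-\delta}\qquad\text{if }I\subset[\nu^{\alpha-1-\delta},1]\text{ and }|I|=O(1/\nu). \tag{4.1}$$
In particular, this oscillation is $o(1/m)$.

For sequences $S=(S_j)$, use the Hilbert norm $\|S\|^2=\sum_jj^{-6}\int_0^1|S_j|^2\,ds$. Fix $\varphi\in C_c^\infty(\frac14,\frac34)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac13,\frac23]$. Define
$$S_1^*(s)=-\mathrm i\int_0^s\varphi,\qquad S_j^*=0\quad(j\ge2).$$

**Proposition 4.1.** *For every $\Lambda\ge1$ there is a deterministic $K\ge1$ such that, for every $A>0$, the following hold almost surely for all large $\nu$.*

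1. *Every $\Lambda$-admissible pair satisfies $\sup_s|S_j(s)|\le j^{2-\alpha/2}\nu^\delta$ for all $j$.*
2. *Any $M$ consecutive blocks that are $\Lambda$-admissible for a common level include one with $\|S-AS^*\|\le K$.*

*Part 1 requires only the upper bound $\lambda_k\le Ck^{-\alpha-1/2}$.*

Part 1 limits the force that a block can exert. Part 2 says that blocks dominated by one resonant wave packet occur everywhere. It is essential that $K$ does not depend on $A$. The proof is in Appendix A. We work on the event where the conclusions hold for all positive integers $\Lambda$ and $A$.

## 5. Adaptivity above the threshold

Let $\alpha>3/4$. Only upper bounds on $\lambda_k$ are used in this section, so we may assume $\alpha<1$. Choose $\delta$ so that also $3\delta<4\alpha/3-1$.

**Lemma 5.1.** *There are $c,C>0$ such that the following holds for all large $H$. If an equilibrium of any width has $\ell_k\le b_k/H$, then for all $i\ge k$,*
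$$|\log(y_i/y_k)|+\operatorname{osc}_{I_i}\gamma\le CH^{-c}.$$

*Proof.* Put $\omega_i=\operatorname{osc}_{I_i}\gamma$ and $p_i=\log(12r^+(I_i))-\gamma(b_i)/5$. Then $e^{p_i}\asymp y_i^2$, and $p_i=2\log y_i+O(\omega_i)$.

Let $\vartheta$ be the function that is affine in $Y$ on each cell and satisfies $\vartheta(b_i)=i$. The equilibrium equation and (2.6) give
$$p_i-p_{i-1}=6\int_{I_i}B_4(\vartheta)\,d\gamma+O(\omega_i^2). \tag{5.1}$$

Suppose $|p_i-p_k|\le1$ for $k\le i<k'$. We show that $|p_{k'}-p_k|\le CH^{-c}$. By (3.2), $y_i\asymp y_k$ for $k\le i\le k'$. Hence $\ell_i/b_i\le C/H$ and $\omega_i\le CH^{-1/2}$ in this range, so the lemma will follow by induction on $k'$.

Group the cells with $k<i\le k'$ according to $b_{i-1}\in[X,2X)$, where $X=2^qb_k$ and $q=0,1,\dots$. For one group, put $\nu=\lceil X^{-2\beta/5}/y_k\rceil$. The group has $O(X\nu)$ cells, each of length $\asymp1/\nu$, and $X\nu\ge c\,2^{q/5}H$. It suffices to show that $p$ changes by at most $C(X\nu)^{-c}$ across each group.

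*Case 1: $X<2\nu^{\alpha-1-\delta}$.* Use (2.6) with the affine coordinate. Since $\int_0^1B_4=0$, the term $-\beta\log x$ contributes $O((X\nu)^{-2})$ per cell. The remaining terms contribute $O(\nu^{-\alpha+\delta/2})$. The total is at most $C(X\nu)^{-1}+C\nu^{-\delta/2}$, which suffices because $X\le1$.

*Case 2: $X\ge2\nu^{\alpha-1-\delta}$.* Consider a run of at most $m\nu^{-2\delta}$ consecutive cells, and let $P$ be the oscillation of $p$ on it. Choose a level $\tau$ with $|\log\tau-p_i/2|\le1/m$ at its first knot. The run meets at most two blocks. These are $\Lambda$-admissible with $\Lambda$ depending only on $f$.

On each of these blocks, set $u=\vartheta-\Theta$. Its total variation along the run satisfies
$$\operatorname{TV}(u)\le\sum|1-y_i/\tau|\le Cm\nu^{-2\delta}(P+1/m).$$
Integration by parts and Proposition 4.1(1) give, on any subinterval,
$$\Big|\int e(j\vartheta)\,d\gamma\Big|=\frac1m\Big|\int e(ju)\,dS_j\Big|\le\frac{Cj^{2-\alpha/2}\nu^\delta}m\big(1+j\operatorname{TV}(u)\big).$$
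The Fourier coefficients of $B_4$ are $O(j^{-4})$, and $\sum\omega_i^2\le1/m$ on the run by (4.1). Summing (5.1) therefore yields
$$P\le C\nu^\delta/m+C\nu^{-\delta}P.$$
Since $\nu\ge cH$ is large, $P\le C\nu^\delta/m$. The group consists of $O(\nu^{1+2\delta}/m)$ runs, so the total change is at most $C\nu^{1-4\alpha/3+3\delta}\le C(X\nu)^{-c}$. ∎

*Proof of Theorem 2.1.* Fix a large $H$. Suppose an equilibrium has $\ell_i>b_i/H$ for all $i\le k_0$. Then $b_1,\dots,b_{k_0}$ grow geometrically, so $\sum_{i\le k_0}\ell_i^{1/2}\le C_H$. Since $x^{-\beta}$ is nonincreasing, (2.3) gives
$$r^+(I_i)\le r^-(I_i)\exp(C\ell_i^{1/2}).$$
Thus $r^+(I_{k_0})\le C_Hr^+(I_1)$, and (2.4) gives $b_{k_0}\le C_Hb_1$. This bounds $k_0$ in terms of $H$.

Every sufficiently wide equilibrium therefore satisfies the hypothesis of Lemma 5.1 with some $k\le C_H$. The earlier cells have $y_i\le C_Hy_k$ by (3.2). The later cells consequently satisfy
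$$y_i=\frac{Y(1)}n\big(1+O(H^{-c})+o(1)\big),\qquad 1440\,\mathcal E(I_i)=y_i^5\big(1+O(H^{-c})\big).$$
Letting $n\to\infty$ and then $H\to\infty$ proves part 1, uniformly over equilibria. Part 2 follows from Lemma 3.2. ∎

## 6. Pinning below the threshold

Let $\alpha<3/4$, take $\nu=n$, and set
$$x_*=Mm^2/n\asymp n^{4\alpha/3-1}\log^2n\longrightarrow0 .$$

### 6.1. Equilibria with prescribed spacing

We look for an equilibrium whose cells near $x$ have $y\approx T(x)$. Assume that

- $T$ is constant on $[0,x_*]$;
- $\log T$ has Lipschitz constant at most $1/x_*$;
- $n/\Lambda\le g^{2/5}/T\le\Lambda n$ on $[x_*/2,1]$.

**Proposition 6.1.** *Almost surely, for every $\Lambda$, all large $n$ and every such $T$, there is a step function $\tau(\cdot)$ with $|\log(\tau/T)|\le2/m$ and the following properties. The functional*
$$\mathcal F(x)=1440\,E(x)+4\sum_{\text{knots }x_i}\tau(x_i)^5$$
*attains its minimum over meshes with any number of knots. Every minimizer is an equilibrium and satisfies*
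$$y_i+y_{i+1}\ge c\,T(x_i),\qquad \ell_i\le C\sup_z\,T(z)\max(z,x_*)^{2\beta/5}, \tag{6.1}$$
*where $c,C$ depend only on $f$. In particular, $\ell_i=O(1/n)$.*

*Proof.* We place the jumps of $\tau(\cdot)$ at points where no minimizer can have a knot.

**Step 1: the step function.** We may take $\Lambda$ to be an integer. Take $K$ from Proposition 4.1 for $2\Lambda$, and let $A$ be a large integer, to be chosen in terms of $K$ and $\Lambda$.

Group the blocks into windows of $M$ blocks. At each window endpoint, round $T$ down to a level. A window has length at most $x_*/m$, so the levels $\tau,\tau'$ at its two ends satisfy $|\log(\tau'/\tau)|\le1/m$.

If they agree, keep $\tau(\cdot)$ constant on the window. Do the same on the incomplete last window. If they differ, the window lies in $[x_*/2,1]$, and its blocks are $2\Lambda$-admissible for $\tau$. Choose one of them, $U$, with $\|S-AS^*\|\le K$. Let $z$ be a point closest to its center with $\Theta(z)\in\mathbb Z+\frac12$. Switch from $\tau$ to $\tau'$ at $z$, taking the smaller value at $z$ itself.

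**Step 2: cell sizes.** The penalty per knot is lower semicontinuous and bounded below by a positive number, so a minimizer exists.

Deleting a knot cannot lower $\mathcal F$. With (2.4), this gives the first bound in (6.1). Splitting a cell into a sufficiently large fixed number of parts of equal $y$ cannot lower $\mathcal F$ either, so $y_i\le C\max_{I_i}T$. Let $\bar T=O(1/n)$ be the supremum in (6.1). By (2.4), $\ell_i\le C\bar T(1+\ell_i/x_*)$. Since $nx_*\to\infty$, the second bound follows.

Fix a block $U$ containing a jump $z$, and write $\eta_i=y_i/\tau$. Near $U$ we have $\tau(\cdot)=\tau(1+o(1))$, and $1440\,\mathcal E=y^5(1+o(1))$ on intervals of length $O(1/n)$. Halving a cell and deleting a knot now give, respectively,
$$\tfrac{15}{16}\eta_i^5\le4+o(1),\qquad (\eta_i+\eta_{i+1})^5-\eta_i^5-\eta_{i+1}^5\ge4-o(1).$$
Hence $10^{-3}\le\eta_i\le2$ for the cells in $U$.

**Step 3: the cost on $U$.** For the rest of the proof, constants depend only on $\Lambda$. Let $x_-,x_+$ be the first and last knots of the minimizer in $U$. Consider any mesh that agrees with the minimizer outside $(x_-,x_+)$ and has $10^{-3}\le\eta_i\le2$ inside.

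Define $\vartheta$ for this mesh as in Section 5, and regard $u=\vartheta-\Theta$ as a function of $s$. On a cell, $du/d\Theta=1/\eta_i-1$, and $d\Theta/ds\asymp m$. With sums and norms taken between $x_-$ and $x_+$,
$$\sum|\eta_i-1|=\operatorname{TV}(u)\le\|u'\|_2,\qquad m\sum W(\eta_i)\asymp\|u'\|_2^2. \tag{6.2}$$

Insert (2.5) into $m\tau^{-5}\mathcal F$, and note three facts.

- The sum $\sum\eta_i$ is independent of the mesh.
- There are $O(m)$ cells, each with $m\omega_i=o(1)$. Dropping the $O(\omega_i^2)$ terms, and the factor $\eta_i^5$ multiplying the integral, costs $O(1+\|u'\|_2)$.
- The number of knots in $(z,x_+)$ is a constant plus $u(x_+)-u(z)+O(1)$. Replacing $\tau'$ by $\tau$ therefore costs a constant plus $O(1+\|u'\|_2)$.

Up to a constant independent of the mesh, we obtain
$$m\tau^{-5}\mathcal F=m\sum W(\eta_i)-12m\int_{x_-}^{x_+}B_5(\vartheta)\,d\gamma+O(1+\|u'\|_2).$$
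The Fourier series is $-12B_5(t)=c_5\sum_{j\ge1}j^{-5}\sin2\pi jt$ with $c_5>0$. The middle term thus equals
$$c_5\sum_jj^{-5}\operatorname{Im}\int e(ju)\,dS_j .$$

Write $S=AS^*+V$. The first summand contributes $-c_5A\int\varphi\cos2\pi u\,ds$. Integrate the contribution of $V$ by parts. Its boundary terms are independent of the mesh, because $e(ju)=e(-j\Theta)$ at $x_\pm$. The remainder is at most
$$C\sum_jj^{-4}\|V_j\|_2\|u'\|_2\le CK\|u'\|_2 .$$
Again up to a constant,
$$m\tau^{-5}\mathcal F=m\sum W(\eta_i)+c_5A\int\varphi\,(1-\cos2\pi u)\,ds+O\big(K(1+\|u'\|_2)\big). \tag{6.3}$$

**Step 4: the point $z$ is not a knot.** Build a competitor as follows. Put knots at all points with $\Theta\in\mathbb Z$ and $\frac15\le s\le\frac45$. Divide each of the two remaining pieces into cells of equal $y$, using the number of cells nearest to its $\Theta$-length.

For this mesh, $\eta_i=1+O(1/m)$ and $u\in\mathbb Z$ on the support of $\varphi$. The right side of (6.3) is then at most $CK$. By (6.2) and (6.3), the minimizer satisfies
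$$\|u'\|_2^2+A\int\varphi\,(1-\cos2\pi u)\,ds\le CK^2. \tag{6.4}$$

If $z$ were a knot, then $u(z)\in\mathbb Z+\frac12$. By (6.4) and Cauchy–Schwarz, $|u-u(z)|\le\frac14$ on an $s$-interval of length $cK^{-2}$ around $z$. There $\varphi=1$ and $\cos2\pi u\le0$, so (6.4) forces $A\le CK^4$. We choose $A$ larger than this.

The penalty is thus constant near every knot of the minimizer. Hence $\nabla E=0$, and (3.1) shows that the minimizer is an equilibrium. ∎

### 6.2. Proof of Theorem 2.2

Let $q=g^{2/5}/\rho$. Since $x_*\to0$, we can choose $T$ satisfying the assumptions above, with $\Lambda$ fixed and $nT\to q$ uniformly. Let $x$ be a minimizer from Proposition 6.1, with $n'$ knots. By (6.1), it has $O(n)$ cells of length $O(1/n)$.

For any mesh with these two properties, put $T_i=q(x_i)/n$. Then
$$\mathcal F=\sum T_i^5\,W(y_i/T_i)+5n^{-4}\int q^4\,dY+o(n^{-4}).$$
Comparison with the quantile mesh gives $\sum W(y_i/T_i)=o(n)$ for the minimizer. By (3.4), $\sum|y_i/T_i-1|=o(n)$. Uniformly in $z$,
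$$\#\{i\in[1,n']:x_i\le z\}=\sum_{x_i\le z}\frac{y_i}{T_i}+o(n)=n\int_0^z\rho+o(n).$$

The quantile mesh and the given initial mesh have the same counting function up to $o(n)$. We can therefore choose $k=o(n)$ with $k>|n-n'|$ such that both belong to the open set
$$\Omega=\{\text{meshes }b:\ x_{i-k}<b_i<x_{i+k}\text{ for }1\le i\le n\}.$$
Since $\rho>0$, this set has diameter $o(1)$ in the maximum norm. By Lemma 3.1, the flow never leaves it. Lemmas 3.2 and 3.3 now give part 2.

For part 1, Lemma 3.1 shows that every equilibrium in $\overline\Omega$ lies in $\Omega$. These equilibria form a compact set by (3.2). By Lemma 3.2, each $b\in\Omega$ has $E(b)\ge E(b^*)$ for one of them. Hence some equilibrium $b^*$ minimizes $E$ over $\Omega$.

Since $L\ge E$ with equality at $Q_{b^*}f$, this network is a local minimizer of $L$. It has density $\rho$, and its loss is at most the value of $E$ on the quantile mesh. Lemma 3.3 completes the proof. ∎

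### 6.3. Proof of Theorem 2.3

Apply Proposition 6.1 with
$$T(z)=\varepsilon n^{-1}\max(z,x_*)^{-2\beta/5}.$$
For a small fixed $\varepsilon$, (6.1) shows that all cells of the resulting equilibrium $x$ have length at most $1/(2n)$. Thus $n'>n$ and $x_i<b_i(0)$ for $1\le i\le n$. Lemma 3.1 with $k=0$ gives $b_i(t)>x_i$ for all $t$.

By the first bound in (6.1), $x$ has at most $Cnx_*$ knots in $[0,x_*]$. The same is then true of $b(t)$ at every time. By (2.4) and Jensen's inequality on this interval,
$$L(\theta(t))\ge c\,\frac{Y(x_*)^5}{(nx_*)^4}\ge c\,n^{-4}x_*^{1-2\beta}.$$
This is the stated bound. ∎

## 7. Further discussions

Ill-conditioning, as studied in [1], makes high frequencies slow to learn. Pinning is a separate effect: small high-frequency components prevent the grid from adapting to the large-scale shape of the target, and exact preconditioning does not remove it.

The statements about critical points and local minimizers do not depend on the optimizer. In particular, above the threshold, any method that converges to a regular critical point is asymptotically optimal. The statements about trajectories are proved only for Gauss–Newton flow with positive initial weights. Our comparison argument does not apply to ordinary gradient flow, and we have not proved that it is pinned from an equispaced start. The critical case $\alpha=3/4$, a matching upper bound in Theorem 2.3, and higher dimensions also remain open.

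## Appendix A. Proof of Proposition 4.1

The phase $\Theta$ depends on $\xi$, so $S$ is not Gaussian. We first replace it by a conditionally Gaussian sequence.

### A.1. Separating the phase from the noise

Let $N=\nu/\sqrt m$, so that $N^{-\alpha}=\nu^{-\kappa}/m$. Write $\gamma=\gamma_\flat+\xi_\sharp$, where $\xi_\sharp$ consists of the modes $k>N$. Let $\Xi$ be the mean-zero primitive of $\xi_\sharp$.

Gaussian tail bounds on a fine grid, Bernstein's inequality and Borel–Cantelli show that, almost surely, every sum of the modes $k_0\le k\le k_1$ of $\xi$ with $k_1\le2k_0$ is bounded by $Ck_0^{-\alpha+\delta}$. The same argument applies to primitives, with one more factor $k_0^{-1}$. Summing dyadically gives, on $[\nu^{\alpha-1-\delta},1]$,
$$|\xi_\sharp|\le C\nu^\delta N^{-\alpha},\quad |\Xi|\le C\nu^\delta N^{-1-\alpha},\quad |\gamma_\flat'|\le C\nu^{1-\alpha+\delta},\quad |\gamma_\flat'|^2+|\gamma_\flat''|\le C\nu^{2\delta}N^{2-\alpha}. \tag{A.1}$$

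Define $\Theta_\flat$ like $\Theta$, using $\gamma_\flat$ in place of $\gamma$. We treat all pairs with $U\subset[\nu^{\alpha-1-\delta},1]$ and $\nu/(2\Lambda)\le\Theta_\flat'\le2\Lambda\nu$ on $U$. This family is determined by $\gamma_\flat$, has $O(\nu)$ members, and contains all $\Lambda$-admissible pairs for large $\nu$. Put
$$\chi_s(x)=\min\big\{1,\ \nu\operatorname{dist}(x,\ \mathbb R\setminus[x_U,x_U+s|U|])\big\},\qquad \tilde S_j(s)=m\int\chi_s\,e(j\Theta_\flat)\,d\xi_\sharp .$$
We claim that
$$\sup_s|S_j(s)-\tilde S_j(s)|\le Cj^{2-\alpha/2}\nu^{2\delta-\kappa}. \tag{A.2}$$
There are three errors, each to be multiplied by $m$.

*The phase.* Let $d=\Theta-\Theta_\flat$, so $d'=\Theta_\flat'(e^{2\xi_\sharp/5}-1)$. Expand the exponential and integrate the linear term by parts using $\Xi$. By (A.1),
$$|d|+|d'|/\nu\le CD,\qquad D=\nu^{1+\delta}N^{-1-\alpha}=\nu^{\delta-\kappa}m^{-1/2}.$$
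Cut the interval of integration into $O(jm)$ pieces of length at most $1/(j\nu)$. On each piece, $e(j\Theta)-e(j\Theta_\flat)$ has supremum and variation $O(jD)$. By (4.1), its total integral against $d\gamma$ is at most
$$Cjm\cdot jD\cdot(j\nu)^{-\alpha+\delta}\le Cj^{2-\alpha/2}\nu^{2\delta-\kappa}/m .$$

*The low modes.* One integration by parts and (A.1) give
$$\Big|\int e(j\Theta_\flat)\gamma_\flat'\,dx\Big|\le\frac C\nu\Big(\nu^{1-\alpha+\delta}+\frac m\nu\,\nu^{2\delta}N^{2-\alpha}\Big)\le C\nu^{2\delta-\kappa}/m .$$

*The cutoff.* Inserting $\chi_s$ affects two intervals of length at most $1/\nu$. This costs at most $Cj\nu^{-\alpha+\delta}\le Cj\nu^{\delta-\kappa}/m$.

This proves (A.2). In particular, $\|S-\tilde S\|\to0$ uniformly over the pairs.

### A.2. Variance and part 1

Condition on $\gamma_\flat$, and assume $|\gamma_\flat'|\le N$ and $|\gamma_\flat''|\le N^2$ on $[\nu^{\alpha-1-\delta},1]$. By (A.1), this holds almost surely for all large $\nu$. Constants in the conditional estimates below depend only on $\Lambda$ and the law of $\xi$.

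Let $\phi\in H_0^1(0,1)$ be supported on blocks belonging to our family for one level, and put $F=\phi\,e(j\Theta_\flat)$. Here $\Theta_\flat$ is continued across these blocks from a single base point. Then
$$\mathbb E\Big|\int F\,d\xi_\sharp\Big|^2\le C\sum_{|k|>N}|k|^{1-2\alpha}|\hat F(k)|^2\le C\nu^{1-2\alpha}\sum_{|k|>N}\Big(\frac{k^2}{\nu^2}+\frac{\nu^2}{k^2}\Big)|\hat F(k)|^2 .$$
The first part of the last sum is at most $C\nu^{-2}\|F'\|_2^2$. For the second, write $F=F_0'-F_1$ with
$$F_0=\frac F{2\pi\mathrm ij\Theta_\flat'},\qquad F_1=e(j\Theta_\flat)\Big(\frac\phi{2\pi\mathrm ij\Theta_\flat'}\Big)'.$$
That part is at most $C\nu^2(\|F_0\|_2^2+N^{-2}\|F_1\|_2^2)$. Consequently,
$$\mathbb E\Big|\int\phi\,e(j\Theta_\flat)\,d\xi_\sharp\Big|^2\le Cj^2\nu^{1-2\alpha}\big(\|\phi\|_2^2+N^{-2}\|\phi'\|_2^2\big). \tag{A.3}$$
For $\phi=\chi_s$, the last bracket is at most $3m/\nu$. Since $m^3=\nu^{2\alpha}$,
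$$\mathbb E|\tilde S_j(s)|^2\le Cj^2. \tag{A.4}$$

Thus $|\tilde S_j(s)|>\frac12j^{2-\alpha/2}\nu^\delta$ has probability at most $C\exp(-cj\nu^{2\delta})$. Take a union bound over $j$, over the pairs, and over a grid of spacing $1/m$ in $s$. Between grid points, $S_j$ changes by $o(j)$, by (4.1). Borel–Cantelli and (A.2) prove part 1.

### A.3. Resonant blocks and part 2

We use two standard facts about a sequence $Z$ of independent standard Gaussians [15].

- For a symmetric Borel set $\mathcal K$ and $v\in\ell^2$, we have $\mathbb P(Z\in\mathcal K+v)\ge e^{-|v|^2/2}\,\mathbb P(Z\in\mathcal K)$.
- If $F$ is $C$-Lipschitz with respect to $\ell^2$ shifts, then $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2C^2)}$.

**One block.** By (A.4), there is $K_0$ with $\mathbb P(\|\tilde S\|\le K_0)\ge\frac12$. Consider the wave packet on $U$
$$\psi(x)=\frac{\varphi(s)\cos2\pi\Theta_\flat(x)}{\pi m|U|\,\Theta_\flat'(x)}.$$
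It satisfies $|\psi^{(r)}|\le Cm^{-2}\nu^r$ for $r\le2$, and
$$m|U|\,\psi'=-2\varphi\sin2\pi\Theta_\flat+o(1).$$
Its modes above $N$ correspond to a shift $v$ of the Gaussian coefficients. By the lower bound on $\lambda_k$,
$$|v|^2\le C\sum_k|k|^{1+2\alpha}|\hat\psi(k)|^2\le C\nu^{1+2\alpha}\big(\|\psi\|_2^2+\nu^{-4}\|\psi''\|_2^2\big)\le C.$$

Substitute $\psi$ for $\xi_\sharp$ in the definition of $\tilde S_j$. Uniformly in $j$ and $s$, the result is
$$-2\int_0^s\varphi\,e(j\Theta_\flat)\sin2\pi\Theta_\flat\,ds'+o(1)=S_j^*(s)+o(1),$$
because the oscillating terms are $o(1)$ after one integration by parts. Removing the modes of $\psi$ up to $N$ changes this by at most $Cm|U|^{1/2}N\|\psi\|_2\le CN/\nu=o(1)$.

The shift $Av$ therefore moves $\tilde S$ by $AS^*+o(1)$. For large $\nu$, the first Gaussian fact gives
$$\mathbb P\big(\|\tilde S-AS^*\|\le K_0+1\big)\ge p:=\tfrac12e^{-CA^2}. \tag{A.5}$$

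**Many blocks.** Fix $M$ consecutive blocks with a common level. We claim that the linear map from the Gaussian coefficients to $(\tilde S^U)_U$, with the direct-sum norm, has operator norm at most $C$.

Pair it with a unit vector $(V^U)_U$. The $j$th term is $j^{-6}\int\phi_j\,e(j\Theta_\flat)\,d\xi_\sharp$, where
$$\phi_j=m\sum_Uc_{U,j}\int_0^1\overline{V_j^U(s)}\,\chi_s^U\,ds$$
and the constants $c_{U,j}$, of modulus one, account for the base points. The summands have disjoint supports. By (A.3), the standard deviation of the pairing is at most
$$C\sum_jj^{-5}\Big(\sum_U\|V_j^U\|_2^2\Big)^{1/2}\le C,$$
which proves the claim.

It follows that
$$F=\sum_U\min\big\{1,\ (K_0+2-\|\tilde S^U-AS^*\|)_+\big\}$$
is $C\sqrt M$-Lipschitz. By (A.5), $\mathbb EF\ge pM$. The second Gaussian fact gives $\mathbb P(F=0)\le e^{-cp^2M}$.

There are $O(\nu)$ choices of the blocks and the level, and $M\ge\log^2\nu$. These probabilities are therefore summable over all choices and all $\nu$. Borel–Cantelli and (A.2) prove part 2 with $K=K_0+3$. ∎
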